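# WEAK CONVERGENCE OF RANDOMLY INDEXED EMPIRICAL PROCESSES UNDER LIMITED INDEPENDENCE OF THE INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the independence of the sample size and the data can be weakened in Beghin's limit theorems for Kac and independence empirical processes, over Donsker classes with bounded means. The sample size is asymptotically normal, and we only require it to be independent of every $k$ of the observations. Suppose that both the sample size and the data contribute to the Gaussian limit. Then that limit is guaranteed if and only if $k$ tends to infinity, however slowly. For fixed large $k$ we estimate the worst limiting error in the bounded Lipschitz distance. For Hilbert norms its exact order is $(k^{-1}\sum_{j\le\log k}ja_j^2)^{1/2}$, where the $a_j^2$ are the eigenvalues of the covariance for a deterministic sample size. On each class the error is $o(\sqrt{\log k/k})$, and this cannot be improved in general. For the uniform Kac process on $[0,1]^d$, in the Cramér–von Mises norm, the exact order is $(\log\log k)^{d-1/2}/\sqrt k$.

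**Key words:** Kac empirical process, random sample size, independence empirical process, Donsker classes, limited independence, Gaussian moment matching.

## 1. INTRODUCTION

The purpose of this paper is to determine how much independence between a random sample size and the observations is needed for the weak convergence of empirical processes with non-random centering. When sampling is limited by time or cost, the size of the sample may be related to the data in a way that no small group of observations reveals. We ask how large the effect of such a relation can be.

The processes we consider go back to Kac [10]. Their weak convergence was studied by Nikitin [14], by Klaassen and Wellner [11] and, for general classes of functions and asymptotically normal indices, by Beghin [1]. In these works the index is independent of the whole sequence of observations. The same is true of the results on non-randomly centered real sums by Finkelstein and Tucker [8] and Döbler [7]. Krajka and Rychlik [12] extend [8] and work with a measure of dependence between $\sigma$-fields. Our condition is of a different kind: it allows the index to be strongly dependent on the sample as a whole.

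We first fix the notation. Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, realized as coordinates on a product space which also carries auxiliary randomness. Put $\boldsymbol G_N=N^{-1/2}\sum_{i\le N}(\delta_{X_i}-P)$. Weak convergence $\Rightarrow$ in $l^\infty(T)$ and outer expectation $E^*$ are understood as in [17], and $\|\cdot\|$ is the supremum norm.

**ASSUMPTIONS.** The indices $\nu_n$ are non-negative and integer-valued.

**(A$_k$)** For each $n$, the index $\nu_n$ is independent of $(X_i)_{i\in S}$ whenever $S$ has at most $k$ elements.

**(B)** The laws of the $\nu_n$ are prescribed, $\lambda_n=E\nu_n\to\infty$, and for some $\beta>0$ the variables $\zeta_n=(\nu_n-\lambda_n)/\sqrt{\beta\lambda_n}$ converge in distribution to $N(0,1)$.

Assumption (B) is in force throughout. It follows from the conditions of [1] when $\beta>0$, and it covers the Poisson and binomial cases. Assumption (A) of [1], if read one observation at a time, is (A$_1$); the proofs there use independence from the whole sequence. For Boolean functions, (A$_k$) is known as correlation immunity of order $k$ (Siegenthaler [16]).

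Let $\boldsymbol P_n^*=\lambda_n^{-1}\sum_{i\le\nu_n}\delta_{X_i}$. The Kac process is
$$\boldsymbol G_n^*=\sqrt{\lambda_n}(\boldsymbol P_n^*-P),$$
indexed by a Donsker class $\mathcal F$ with $\sup_{\mathcal F}|Pf|<\infty$. On a product space, with subscripts denoting marginals, the other two processes of [1] are
$$\boldsymbol Z_n^*=\sqrt{\lambda_n}(\boldsymbol P_n^*-\boldsymbol P_{1,n}^*\times P_2)\qquad(\text{for }P=P_1\times P_2),$$
$$\boldsymbol T_n^*=\sqrt{\lambda_n}\big[(\boldsymbol P_n^*-\boldsymbol P_{1,n}^*\times\boldsymbol P_{2,n}^*)-(P-P_1\times P_2)\big].$$
They are indexed by a Donsker class $\mathcal F_1\times\mathcal F_2$ of products. As in [17, §3.8], we also assume that $\mathcal F_1$ and $\mathcal F_2$ are Donsker with bounded means. For general $P$ this does not follow from the assumption on the products: take equal coordinates and two classes with disjoint supports.

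Write $N=\lfloor\lambda_n\rfloor$. The sequential empirical process over a Donsker class is asymptotically equicontinuous [17, Theorem 2.12.1], and $\nu_n/N\to1$ in probability. Hence, with no independence assumption,
$$\boldsymbol G_n^*=\boldsymbol G_N+\sqrt\beta\,\zeta_nP+o_P(1).$$
The process $\boldsymbol Z_n^*$ is linear in $\boldsymbol G_n^*$. So is $\boldsymbol T_n^*$, up to the negligible term $-\lambda_n^{-1/2}\boldsymbol G_n^*(f_1\times1)\boldsymbol G_n^*(1\times f_2)$. All three processes therefore have the form
$$Y_n=W_n+\zeta_nb+o_P(1)\quad\text{in }l^\infty(T),\qquad W_n(t)=\boldsymbol G_Nh_t.\tag{1}$$
Here $b$ is bounded, $W_n\Rightarrow W$ with $W$ tight and Gaussian, and $h_t$ and $b$ are as follows.

| process | $h_t$ | $b(t)$ |
|---|---|---|
| $\boldsymbol G_n^*$ | $f$ | $\sqrt\beta\,Pf$ |
| $\boldsymbol Z_n^*$ | $f_1\times(f_2-P_2f_2)$ | $0$ |
| $\boldsymbol T_n^*$ | $(f_1-P_1f_1)\times(f_2-P_2f_2)$ | $\sqrt\beta\,(P-2P_1\times P_2)(f_1\times f_2)$ |

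The limit found in [1] is $Y=W+\zeta b$, with $\zeta\sim N(0,1)$ independent of $W$. For any process of the form (1), put
$$d_{BL}(Y_n,Y)=\sup_\varphi|E^*\varphi(Y_n)-E\varphi(Y)|,$$
the supremum being over 1-Lipschitz maps $\varphi\colon l^\infty(T)\to[-1,1]$. This distance metrizes weak convergence to a tight limit [17, §1.12]. We study the worst limiting error
$$\Delta_k=\sup\ \limsup_{n\to\infty}d_{BL}(Y_n,Y),$$
where the supremum is over all indices with the prescribed laws that satisfy (A$_k$).

Let $\sigma^2=\sup_t\operatorname{Var}_Ph_t$. If $\sigma=0$ or $b=0$, then $\Delta_k=0$ by (1). In particular, $\boldsymbol Z_n^*$ needs no independence at all. We call the process *non-degenerate* if $\sigma>0$ and $b\ne0$.

Section 2 gives an upper bound for $\Delta_k$. In Section 3 we construct indices which show that no fixed $k$ suffices for any non-degenerate process, and that for such processes the upper bound has the exact order in every Hilbert norm (Theorem 3.2). Section 4 treats distribution functions.

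Several ingredients are borrowed. The one-dimensional order $k^{-1/2}$ is familiar from the moment problem (see [2]), and smoothing is a standard way to exploit matching moments (see [6]). Periodically restricted Gaussian laws appear in [3]. Linear codes were used to build resilient functions by Chor et al. [4]. The correction of approximate orthogonality to polynomials, by hypercontractivity and duality, follows Dachman-Soled et al. [5] and O'Donnell and Zhao [15]. To our knowledge, the multiscale estimate of Lemma 2.1 and the resulting two-sided bounds are new.

## 2. CONVERGENCE RESULTS

In this section and the next, $c$ and $C$ are positive absolute constants.

Let $(e_j)$ be an orthonormal sequence of centered functions in $L_2(P)$ whose closed span contains every $h_t-Ph_t$. Put $u_j(t)=P(h_te_j)$. By martingale convergence,
$$W=\sum_j\xi_ju_j$$
in norm, almost surely and in mean square, with $\xi_j$ independent and standard normal. If the sequence is finite, we extend the series by setting $u_j=0$ and taking the additional $\xi_j$ independent of everything else. Let
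$$\sigma_J^2=\sup_t\sum_{j>J}u_j(t)^2,$$
so that $\sigma_0=\sigma$ and $\sigma_\infty=0$.

**THEOREM 2.1.** *For every process of the form* (1), *every $J\in\{0,1,\ldots,\infty\}$ and all $k$ larger than an absolute constant,*
$$\Delta_k\le\frac C{\sqrt k}\Big(E\Big\|\sum_{j\le J}\sqrt{j\wedge\log k}\;\xi_ju_j\Big\|+\sigma_J\log k\Big)+C\|b\|\frac{\sqrt{\log k}}k.\tag{2}$$

The proof rests on a lemma in Gauss space. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$, and let $(H_\alpha)$ be the orthonormal Hermite basis of $L_2(\gamma)$. For a non-negative sequence $s=(s_j)$, define
$$Q_sH_\alpha=\exp\Big(-\frac1k\sum_js_j\alpha_j\Big)H_\alpha.$$
Equivalently, $Q_s\psi(\xi)=E[\psi(\xi')\mid\xi]$, where the $(\xi_j,\xi_j')$ are independent Gaussian pairs with unit variances and correlations $e^{-s_j/k}$. Let $m$ be the power of two with $\log k\le m<2\log k$.

**LEMMA 2.1.** *Let $\rho\le k$ be a probability density with respect to $\gamma$ such that $\rho-1$ is orthogonal to all polynomials of degree at most $k$. Let $Q=Q_s$ with $s_j=16(j\wedge m)$. If $k$ is larger than an absolute constant, then*
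$$\|Q^r\rho-1\|_2\le e^{-8r},\qquad r=1,2,\ldots$$

*Proof.* Put $I(s)=\langle\rho,Q_s\rho\rangle$. The Hermite expansion shows that $I$ is non-increasing in each $s_j$ and that $I(0)\le k$. Since $\rho$ has no components of degrees $1,\ldots,k$, adding $a\ge0$ to all coordinates gives
$$I(s+a)-1\le e^{-a}\big(I(s)-1\big).\tag{3}$$

For $p=m,m/2,\ldots,1$, define
$$s_j^{(p)}=16\big((j\vee p)\wedge m\big)-8p.$$
We show by descending induction that $I(s^{(p)})\le2$. For $p=m$ all coordinates equal $8m$, and (3) gives $I(s^{(m)})\le1+ke^{-8m}\le2$.

Suppose the claim holds for some $p\ge2$. The first $p$ coordinates of $s^{(p)}$ equal $8p$. Let $s'$ be obtained by replacing them with $2p$. With $\tau=8p/k$, the operator $Q_{s^{(p)}}$ acts on the first $p$ variables by the Mehler kernel
$$K_\tau(x,y)=(1-e^{-2\tau})^{-p/2}\exp\Big(-\frac{|x-y|^2}{4\sinh\tau}+\frac{|x|^2+|y|^2}{2(1+e^\tau)}\Big),$$
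while $Q_{s'}$ acts on them by $K_{\tau/4}$. On the other variables both act by the same positivity preserving operator. If $|x|^2,|y|^2\le\sqrt k$ and $k$ is large, then
$$\frac{K_{\tau/4}(x,y)}{K_\tau(x,y)}\le2^p\exp\Big(\frac\tau8(|x|^2+|y|^2)\Big)\le2^{p+1}.$$

Write $\rho=\rho'+\rho''$, where $\rho'$ is the restriction of $\rho$ to $\{x_1^2+\dots+x_p^2\le\sqrt k\}$. The exponential Markov inequality gives
$$\|\rho''\|_2^2\le k^22^{p/2}e^{-\sqrt k/4}\le1.$$
Since $Q_{s'}$ is a positive semidefinite contraction and $0\le\rho'\le\rho$,
$$I(s')\le2\langle\rho',Q_{s'}\rho'\rangle+2\le2^{p+2}I(s^{(p)})+2\le9\cdot2^p.$$
Now $s^{(p/2)}\ge s'+2p$ in every coordinate. By (3),
$$I(s^{(p/2)})\le1+9(2e^{-2})^p\le2,$$
which completes the induction.

In particular, $I(s)\le2$ for $s_j=16(j\wedge m)$. One more application of (3) gives
$$\|Q^r\rho-1\|_2^2=I(2rs)-1\le e^{-16(2r-1)}\le e^{-16r}.\qquad∎$$

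We shall use three standard facts from [13]. The expectation $E\|\sum c_j\xi_ju_j\|$ is non-decreasing in each $|c_j|$. The $L_2$-norm of the norm of a centered Gaussian vector is at most $C$ times its expectation. Finally, a centered $A$-Lipschitz function of a standard Gaussian vector has $L_m$-norm at most $CA\sqrt m$.

*Proof of Theorem 2.1.* Fix indices satisfying (A$_k$), and a subsequence along which $d_{BL}(Y_n,Y)$ tends to its upper limit. By Prokhorov's theorem we may assume that $W_n$, $\zeta_n$ and the variables $\boldsymbol G_Ne$ converge jointly, where $e$ runs over the $e_j$ and their truncations at integer levels. Denote the limits of $W_n$, $\zeta_n$ and $\boldsymbol G_Ne_j$ by $W$, $\zeta'$ and $\xi_j$. We have to bound $d_{BL}(W+\zeta'b,Y)$.

A polynomial of degree at most $k$ in variables $\boldsymbol G_Ne$ is a sum of functions of at most $k$ observations each. When the functions $e$ are bounded, it is therefore uncorrelated with every bounded continuous function of $\zeta_n$, and its moments are bounded in $n$. Passing to the limit and then removing the truncation, we get
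$$E[R(\xi)\mid\zeta']=ER(\xi)\quad\text{for every polynomial }R\text{ of degree at most }k.\tag{4}$$

Divide the line into $k$ intervals $\Theta_i$ of standard normal probability $1/k$, with conditional medians $z_i$. The bounded intervals have total length $O(\sqrt{\log k})$. Hence rounding $\zeta$ or $\zeta'$ to the corresponding $z_i$ changes it by at most $C\sqrt{\log k}/k$ in mean, which accounts for the last term of (2).

For a test function $\varphi$, it remains to bound $k^{-1}\sum_i|\langle\psi_i,\rho_i-1\rangle|$, where
$$\psi_i(x)=\varphi\Big(\sum_jx_ju_j+z_ib\Big),\qquad\rho_i(\xi)=k\Pr(\zeta'\in\Theta_i\mid\xi).$$
By (4), each $\rho_i$ satisfies the hypotheses of Lemma 2.1. Since $\rho_i-1=\sum_{r\ge0}(\mathrm{Id}-Q)(Q^r\rho_i-1)$ and $\psi_i-Q\psi_i$ has mean zero,
$$|\langle\psi_i,\rho_i-1\rangle|\le\langle|\psi_i-Q\psi_i|,\rho_i\rangle+\|\psi_i-Q\psi_i\|_2.\tag{5}$$

Take the pair $(\xi,\xi')$ that represents $Q$, and put $\xi^\pm=(\xi\pm\xi')/2$. These two sequences are independent, and $\operatorname{Var}\xi_j^-\le8(j\wedge m)/k$. Let $\eta$ be $\xi^-$ with its first $J$ coordinates replaced by zero. Then
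$$|\psi_i-Q\psi_i|(\xi)\le E[U+V_i\mid\xi],$$
where
$$U=2\Big\|\sum_{j\le J}\xi_j^-u_j\Big\|,\qquad V_i=|\psi_i(\xi^++\eta)-\psi_i(\xi^+-\eta)|.$$
By the first two facts above,
$$\|U\|_2\le\frac C{\sqrt k}E\Big\|\sum_{j\le J}\sqrt{j\wedge\log k}\;\xi_ju_j\Big\|.$$
Given $\xi^+$, the difference defining $V_i$ is an odd function of the standardized coordinates of $\eta$, with Euclidean Lipschitz constant at most $2\sigma_J\sqrt{8m/k}$. The third fact gives $\|V_i\|_m\le C\sigma_Jm/\sqrt k$. Moreover,
$$E[V_i\rho_i(\xi)]\le\big(E[V_i^m\rho_i(\xi)]\big)^{1/m}\le k^{1/m}\|V_i\|_m\le e\|V_i\|_m.$$
Average (5) over $i$ and use $k^{-1}\sum_i\rho_i=1$. The result is at most $2\|U\|_2+(e+1)\max_i\|V_i\|_m$, which proves (2). ∎

**COROLLARY 2.1.** *For every process of the form* (1),
$$\Delta_k=o\big(\sqrt{\log k/k}\big)\qquad\text{as }k\to\infty.\tag{6}$$
*If $\nu_n$ is independent of every $k_n$ observations and $k_n\to\infty$, then $Y_n\Rightarrow Y$.*

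*Proof.* Take $J=\infty$. For each $j_0$, the expectation in (2) is at most
$$\sqrt{j_0}\,E\|W\|+\sqrt{\log k}\;E\Big\|\sum_{j>j_0}\xi_ju_j\Big\|.$$
Letting $k\to\infty$ and then $j_0\to\infty$ gives (6). If $k_n\to\infty$, then $\limsup_nd_{BL}(Y_n,Y)\le\Delta_k$ for every $k$. ∎

## 3. LOWER BOUNDS

We now construct indices which have exactly the prescribed laws and satisfy (A$_k$) exactly, but which record the position of $W_n$ relative to a fine grid. Write $\mathbb Z_M$ for the integers modulo $M$.

**LEMMA 3.1.** *Let $g=(g_1,\ldots,g_r)$ be centered and orthonormal in $L_2(P)$, and let $M\le k$. Let $\Lambda\colon\mathbb R^r\to\mathbb Z_M$ be Borel and almost everywhere continuous, with*
$$\big|\Pr\big(\Lambda(x+\xi/\sqrt2)=i\big)-1/M\big|\le e^{-3k}\quad\text{for all }x\text{ and }i,\tag{7}$$
*where $\xi$ is standard normal in $\mathbb R^r$. Let $\omega\colon\mathbb R\to\mathbb Z_M$ be a Borel map such that the law of $\omega(\zeta)$ is within $0.01$ of the uniform law in total variation.*

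*If $k$ is larger than an absolute constant, there are indices with the prescribed laws satisfying* (A$_k$), *and standard normal variables $\tilde\zeta_n$ with $\zeta_n-\tilde\zeta_n\to0$ in probability, such that*
$$\Pr\big(\omega(\tilde\zeta_n)=\Lambda(\boldsymbol G_Ng)\big)\ge0.9\quad\text{for all large }n.\tag{8}$$

*Proof.* Approximate $g$ in $L_2(P)$ by a centered orthonormal system $g'$ of simple functions. Since $\Lambda$ is locally constant at almost every point, the central limit theorem allows us to choose $g'$ with
$$\limsup_n\Pr\big(\Lambda(\boldsymbol G_Ng)\ne\Lambda(\boldsymbol G_Ng')\big)\le0.01.$$
Consider the finite partition generated by $g'$, ignoring null atoms. Complete $g'$ to an orthonormal basis of the centered functions that are constant on its atoms. Let $V_n$ be the vector obtained by applying $\boldsymbol G_N$ to this basis. The numbers of $X_1,\ldots,X_N$ in the atoms and the vector $V_n$ are affine functions of each other. Also, $V_n$ converges in law, with all moments, to a standard normal vector $\xi$. We regard $\Lambda$ as a function of the first $r$ coordinates.

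Put $\chi_i=1_{\{\Lambda=i\}}-1/M$ and $\mathcal Uf(x)=Ef((x+\xi)/\sqrt2)$. By (7), $\|\mathcal U\chi_i\|_\infty\le e^{-3k}$. Let $R$ be a polynomial of degree at most $k$. Hypercontractivity [9, Chapter 5] gives $\|R\|_4\le3^{k/2}\|R\|_2$, and hence $\|R\|_2\le3^k\|R\|_1$ by Hölder's inequality. The operator $\mathcal U$ multiplies Hermite polynomials of degree $l$ by $2^{-l/2}$, so
$$|E\chi_i(\xi)R(\xi)|=|\langle\mathcal U\chi_i,\mathcal U^{-1}R\rangle|\le(3\sqrt2\,e^{-3})^kE|R(\xi)|.$$
These polynomials form a finite-dimensional space, and $3\sqrt2<e^2$. Therefore, for all large $n$ and all such $R$,
$$|E\chi_i(V_n)R(V_n)|\le e^{-k}E|R(V_n)|.$$

By the Hahn–Banach theorem there are functions $\kappa_i$, depending on $n$, with $|\kappa_i|\le e^{-k}$ and such that $\chi_i-\kappa_i$ is orthogonal to all these polynomials under the law of $V_n$. As $\sum_i\chi_i=0$, we may subtract from each $\kappa_i$ their average. Then $\sum_i\kappa_i=0$ and $|\kappa_i|\le2e^{-k}$. With $\theta=2Me^{-k}$, the functions
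$$w_i=1/M+(1-\theta)(\chi_i-\kappa_i)$$
are non-negative and sum to one. Given all the observations, draw $L_n\in\mathbb Z_M$ with probabilities $w_i(V_n)$. Then $\Pr(L_n=\Lambda(V_n))\ge1-\theta$.

Let $F$ be a bounded measurable function of at most $k$ observations. We claim that $E[F\mid V_n]$ is a polynomial in $V_n$ of degree at most $k$. Observations with subscripts above $N$ can be integrated out, and $F$ can then be averaged within atoms. Given the counts $(n_a)$, the probability that $l\le k$ specified observations fall in specified atoms, $l_a$ of them in atom $a$, is
$$\frac{\prod_an_a(n_a-1)\cdots(n_a-l_a+1)}{N(N-1)\cdots(N-l+1)}.$$
This proves the claim. Consequently,
$$E[F1_{\{L_n=i\}}]=E\big[E(F\mid V_n)w_i(V_n)\big]=EF/M.$$
Thus $L_n$ is uniform and independent of every $k$ observations.

Fix a coupling of a uniform variable $L$ and a standard normal variable $\zeta$ with $\Pr(\omega(\zeta)\ne L)\le0.01$. Generate $\tilde\zeta_n$ from $L_n$ according to this coupling, using fresh randomness. Let $\nu_n$ be the quantile of the prescribed law at level $\Phi(\tilde\zeta_n)$, where $\Phi$ is the normal distribution function. Then $\nu_n$ has the prescribed law and is independent of every $k$ observations. Convergence of quantile functions gives $\zeta_n-\tilde\zeta_n\to0$ in probability. The event in (8) fails with probability at most $0.02+\theta+o(1)$. For the finitely many remaining $n$, take $\nu_n$ independent of the data. ∎

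We shall use the lemma in the following way. Suppose that $W_n+\tilde\zeta_nb$ belongs to a fixed set $K$ on the event in (8), and that
$$\Pr\big(\operatorname{dist}(Y,K)<\varepsilon\big)\le0.1\tag{9}$$
for some $\varepsilon\le1$. Then (1) and the test function $\operatorname{dist}(\cdot,K)\wedge\varepsilon$ give
$$\Delta_k\ge\liminf_nd_{BL}(Y_n,Y)\ge0.8\,\varepsilon.\tag{10}$$

To check (7) we need an elementary estimate. If a function $\chi$ on $\mathbb R$ has period $D\le1$, mean zero and $|\chi|\le1$, then its Fourier series gives
$$|E\chi(x+\zeta/\sqrt2)|\le\sum_{l\ne0}e^{-\pi^2l^2/D^2}\le e^{-8/D^2}.\tag{11}$$
Similarly, a standard normal variable reduced modulo $D$ becomes uniform in total variation as $D\to0$.

**THEOREM 3.1.** *Let the process* (1) *be non-degenerate. Then*
$$\Delta_k\ge c\,\sigma/\sqrt k\qquad\text{for }k\ge k_0(\sigma,\|b\|).$$
*For a sequence $(k_n)$ of positive integers, the convergence $Y_n\Rightarrow Y$ holds for all indices with the prescribed laws that are independent of every $k_n$ observations if and only if $k_n\to\infty$.*

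*Proof.* Choose $t',t''$ with $\operatorname{Var}W(t')\ge\sigma^2/4$ and $|b(t'')|\ge\|b\|/2$. Consider the evaluations at $t'$ and $t''$ and their average. By the triangle inequality, at least two of these three functionals $\ell$ satisfy $s^2:=\operatorname{Var}\ell(W)\ge\sigma^2/36$, and at least two satisfy $|\ell(b)|\ge\|b\|/6$. Fix one with both properties. Then $\ell(W_n)=s\,\boldsymbol G_Ng$ for a centered function $g$ of unit variance.

Put $\delta=s/(100\sqrt k)$ and $M=100$, and define, modulo $100$,
$$\Lambda(x)=-\lfloor sx/\delta\rfloor,\qquad\omega(z)=\lfloor z\ell(b)/\delta\rfloor.$$
The period of $\Lambda$ is $k^{-1/2}$, so (7) follows from (11). The period of $\omega$ is at most $6\sigma/(\|b\|\sqrt k)$. Hence Lemma 3.1 applies for large $k$. On the event in (8), $W_n+\tilde\zeta_nb$ belongs to
$$K=\{y:\ \ell(y)\in100\delta\mathbb Z+[0,2\delta)\}.$$
If $\operatorname{dist}(Y,K)<\delta$, then $\ell(Y)\in100\delta\mathbb Z+(-\delta,3\delta)$. Since $\ell(Y)$ is normal with variance at least $s^2$, the probability of this tends to $0.04$ as $k\to\infty$. So (10) holds with $\varepsilon=\delta$.

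If $k_n$ does not tend to infinity, there is a $k\ge k_0$ with $k_n\le k$ infinitely often. Using the indices just constructed for those $n$, and independent indices for the others, destroys the convergence. The converse is Corollary 2.1. ∎

By (4), every subsequential limit in this example has the same mean and covariance as $Y$. None of these limits is therefore Gaussian.

We now come to the main result. Call the process (1) *Hilbertian* if $T$ is the unit ball of a separable Hilbert space $\mathcal H$, $b(t)=\langle b,t\rangle$ for some $b\in\mathcal H$, and $h_t=\langle\Psi,t\rangle$ for a measurable $\mathcal H$-valued map $\Psi$ with $P\|\Psi\|^2<\infty$. Such a class is Donsker by the central limit theorem in $\mathcal H$, and $\mathcal H$ is isometrically contained in $l^\infty(T)$. Let $a_1^2\ge a_2^2\ge\ldots$ be the eigenvalues of the covariance operator of $\Psi$, continued by zeros if necessary, with orthonormal eigenvectors $v_j$. Thus $a_1=\sigma$.

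**THEOREM 3.2.** *For every non-degenerate Hilbertian process and all $k\ge k_0(\sigma,\|b\|)$,*
$$c\Big(\frac1k\sum_{j\le\log k}ja_j^2\Big)^{1/2}\le\Delta_k\le C\Big(\frac1k\sum_{j\le\log k}ja_j^2\Big)^{1/2}.\tag{12}$$

*Proof.* For the upper bound, apply (2) with $u_j=a_jv_j$ and $J=\lfloor\log k\rfloor$. The expectation there is at most $(\sum_{j\le J}ja_j^2)^{1/2}$. By monotonicity, $\sigma_J\log k=a_{J+1}\log k$ is at most a constant times the same quantity. The last term of (2) is at most $\sigma/\sqrt k$ for large $k$.

For the lower bound, fix a prime $q>2^{14}$. Let $p_*$ be the largest power of two not exceeding $\log k/(8\log q)$; we may assume $p_*\ge4$. Below, $p$ runs over the powers of two with $4\le p\le p_*$ and $a_{4p}>0$. If there are none, then $a_{16}=0$ and Theorem 3.1 suffices.

*Coordinates.* The span of $\{v_j:2p<j\le4p\}$ contains a $p$-dimensional subspace of vectors $f$ such that $f\perp b$ and $\langle W,f\rangle$ is uncorrelated with $\langle W,b\rangle$. Choose an orthonormal basis $f_{p,1},\ldots,f_{p,p}$ of this subspace that diagonalizes the covariance form. All the variables $\langle W,f_{p,j}\rangle$, together with $\langle W,b\rangle$, are then independent, and $\operatorname{Var}\langle W,f_{p,j}\rangle\ge a_{4p}^2$.

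Let $g$ consist of the functions $\langle\Psi,f_{p,j}\rangle$ and $\langle\Psi,b\rangle$, centered and normalized. The last one is omitted if its variance is zero, in which case $\langle W_n,b\rangle=0$ almost surely.

*Codes.* For each $p$ there is a $(p/2)\times p$ matrix $\Gamma_p$ over $\mathbb Z_q$ such that every non-trivial linear combination of its rows has more than $p/4$ non-zero entries. This is the Gilbert–Varshamov argument: for a uniformly random matrix, the expected number of combinations that fail is at most $q^{p/2}2^pq^{p/4}q^{-p}<1$. For $y\in\mathcal H$, put
$$\delta_p=\frac{a_{4p}}{2q}\sqrt{\frac pk},\qquad n_p(y)=\big(\lfloor\langle y,f_{p,j}\rangle/\delta_p\rfloor\big)_{j\le p},\qquad S_p(y)=\Gamma_pn_p(y)\bmod q.$$
The vector $S=(S_p)_p$ takes values in a group with $M\le q^{p_*}\le k^{1/8}$ elements. Let $\iota$ be any bijection of this group onto $\mathbb Z_M$. With $\tau=k^{-1/4}$, define, modulo $M$,
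$$B(y)=\Big\lfloor\frac{\langle y,b\rangle}{\tau\|b\|}\Big\rfloor,\qquad\omega(z)=\Big\lfloor\frac{z\|b\|}\tau\Big\rfloor.$$
Let $\Lambda$ be $\iota S-B$, written as a function of the standardized coordinates. Thus $\Lambda(\boldsymbol G_Ng)=\iota S(W_n)-B(W_n)$.

*Verification of* (7). A non-trivial character of the group, composed with $S$, is a product of functions of modulus one, each depending on a single standardized coordinate. For some $p$, more than $p/4$ of the factors have mean zero and period at most $q\delta_p/a_{4p}=\frac12\sqrt{p/k}$. By (11), the expectation of the product at $x+\xi/\sqrt2$ has modulus at most
$$(e^{-32k/p})^{p/4}=e^{-8k}.$$
By Fourier inversion, each value of $S$ then has probability within $e^{-8k}$ of $1/M$. Conditioning on the coordinate along $b$ gives (7). Averaging over a Gaussian $x$ also shows that
$$\Pr\big(S_p(W)=i\big)\le2q^{-p/2}\quad\text{for all }i.\tag{13}$$

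The period of $\omega$ is at most $k^{-1/8}/\|b\|$, so Lemma 3.1 applies for large $k$. Adding $zb$ to $y$ does not change $S(y)$, and it increases $B(y)$ by $\omega(z)$ or $\omega(z)+1$. Hence, on the event in (8), $W_n+\tilde\zeta_nb$ belongs to
$$K=\{y\in\mathcal H:\ B(y)-\iota S(y)\in\{0,1\}\}.$$

*Verification of* (9). Put
$$\varepsilon^2=\sum_pp\,\delta_p^2=\frac1{4q^2k}\sum_pp^2a_{4p}^2.$$
For large $k$ we have $\varepsilon\le\tau$. Suppose that $y\in K$ and $\|y-Y\|<\varepsilon$. Then $B(y)-B(Y)\in\{-1,0,1\}$, so $S(y)$ is one of at most four values determined by $B(Y)$.

By Bessel's inequality, $\sum_j\langle y-Y,f_{p,j}\rangle^2<p\,\delta_p^2$ for some $p$. For this $p$, the integer vector $n_p(y)-n_p(Y)$ has $l_1$-norm at most $2p$. There are at most $2^p\binom{3p}p\le16^p$ such vectors. Thus $S_p(Y)=S_p(W)$ lies in a set of at most $4\cdot16^p$ values determined by $B(Y)$. Since $S_p(W)$ and $B(Y)$ are independent, (13) yields
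$$\Pr\big(\operatorname{dist}(Y,K)<\varepsilon\big)\le\sum_p8\big(16/\sqrt q\big)^p\le8\sum_{p\ge4}8^{-p}<0.1.$$
By (10), $\Delta_k\ge0.8\,\varepsilon$.

*Conclusion.* In the sum $\sum_{j\le\log k}ja_j^2$, the terms with $j<16$ contribute at most $120\sigma^2$. Those with $4p\le j<8p$ contribute at most $32p^2a_{4p}^2$. Those with $j\ge8p_*$ contribute at most $(\log k)^2a_{4p_*}^2\le Cp_*^2a_{4p_*}^2$. So the sum is at most $C(\sigma^2+k\varepsilon^2)$, and Theorem 3.1 completes the proof. ∎

Three particular cases show the range of possible behaviour of the Kac process. Let $P$ be uniform on $[0,1]$ and let $r_j$ be the Rademacher functions. For a non-increasing square-summable sequence $(a_j)$ with $0<a_1\le1$, take
$$\mathcal F=\Big\{t_0+\sum_{j\ge1}t_ja_jr_j:\ \sum_{j\ge0}t_j^2\le1\Big\}.$$
This is a uniformly bounded Donsker class with $Pf^2\le1$. The process $\boldsymbol G_n^*$ is Hilbertian, with eigenvalues $a_j^2$ and $\|b\|=\sqrt\beta$.

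(i) Let $a_j=1$ for $j\le D$ and $a_j=0$ otherwise. For $k\ge k_0(\beta)$, uniformly in $D$,
$$\Delta_k\asymp\frac{D\wedge\log k}{\sqrt k}.$$
In particular, the order in Theorem 3.1 is attained.

(ii) Combine (i) with the case $J=0$ of (2). For fixed $\beta$, the supremum of $\Delta_k$ over all $P$ and all $P$-Donsker classes with $\sup_{\mathcal F}Pf^2\le1$ has exact order $\log k/\sqrt k$.

(iii) The estimate (6) cannot be improved, even for uniformly bounded classes. Given positive $\varepsilon_k\to0$, choose increasing $k_i\ge3$ with $\varepsilon_{k_i}\le2^{-i}$. Put $m_i=\lfloor\log k_i\rfloor$ and $a_j^2=\sum_{i\ge1}2^{-i}m_i^{-1}1_{\{j\le m_i\}}$. Then $\sum_ja_j^2=1$ and $\sum_{j\le m_i}ja_j^2\ge2^{-i-1}m_i$. By (12),
$$\limsup_{k\to\infty}\frac{\Delta_k}{\varepsilon_k\sqrt{\log k/k}}=\infty.$$

## 4. STATISTICAL APPLICATIONS

We finally consider the fields used for testing goodness of fit and independence. Let $P$ be uniform on $[0,1]^d$. For the Kac process indexed by lower orthants,
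$$h_t=1_{[0,t]},\qquad b(t)=\sqrt\beta\,t_1\cdots t_d,$$
and $W$ is the pinned Brownian sheet. For $d=2$ and the independence process with both marginals estimated,
$$h_t=(1_{[0,t_1]}-t_1)\times(1_{[0,t_2]}-t_2),\qquad b(t)=-\sqrt\beta\,t_1t_2,$$
and $W$ is the tucked Brownian sheet. For $d=2$ these are the fields (24) and (29) of [1].

Write $\Delta_k^{(\infty)}$ for the error in the supremum norm. Write $\Delta_k^{(2)}$ for the error when the field is regarded as an element of $L_2([0,1]^d)$, as in statistics of Cramér–von Mises type. Constants may now depend on $d$ and $\beta$.

**THEOREM 4.1.** *For the uniform Kac process in every dimension $d\ge1$, and for the above independence process with $d=2$, we have, as $k\to\infty$,*
$$\Delta_k^{(2)}\asymp\frac{(\log\log k)^{d-1/2}}{\sqrt k}\tag{14}$$
*and*
$$c\,\frac{(\log\log k)^{d-1/2}}{\sqrt k}\le\Delta_k^{(\infty)}\le C\,\frac{(\log\log k)^d}{\sqrt k}.\tag{15}$$

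*Proof.* The covariance eigenvalues of the Brownian sheet are $\prod_i(\pi(n_i-1/2))^{-2}$, and those of the tucked sheet are $\prod_i(\pi n_i)^{-2}$, with integers $n_i\ge1$. The covariance of the pinned sheet differs from that of the sheet by an operator of rank one, so their eigenvalues interlace. The number of $(n_1,\ldots,n_d)$ with product at most $x$ has order $x(\log x)^{d-1}$. In both cases, therefore,
$$a_j\asymp\frac{(\log(j+1))^{d-1}}j,\qquad\sum_{j\le\log k}ja_j^2\asymp L^{2d-1},\quad\text{where }L=\log\log k.$$
Theorem 3.2 gives (14).

A test function that is 1-Lipschitz for the $L_2$-norm is also 1-Lipschitz for the supremum norm on bounded Borel functions, and it extends to $l^\infty([0,1]^d)$ with the same bounds. This gives the lower bound in (15).

For the upper bound, let the $e_j$ be the non-constant normalized functions $\prod_i\cos(\pi n_ix_i)$, $n_i\ge0$, ordered by $\prod_i(n_i\vee1)$. Integration and the same count give $\|u_j\|\le C(\log(j+1))^{d-1}/j$. The Gaussian field $V=\sum_j\sqrt{j\wedge\log k}\,\xi_ju_j$ thus satisfies
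$$\sup_tEV(t)^2\le CL^{2d-1},$$
$$E|V(t)-V(t')|^2\le(\log k)\operatorname{Var}_P(h_t-h_{t'})\le C|t-t'|\log k.$$
Since $V(0)=0$, Dudley's entropy bound [13] gives
$$E\|V\|\le C\int_0^{CL^{d-1/2}}\sqrt{\log\big(1+Cx^{-2}\log k\big)}\,dx\le CL^d.$$
Now apply (2) with $J=\infty$. ∎

The three bivariate testing problems of [1] thus react differently to dependence of the sample size. With exactly one marginal estimated, the limit holds under arbitrary dependence. With neither or both estimated, independence from every $k$ observations leaves a worst-case error of exact order $(\log\log k)^{3/2}/\sqrt k$ in the Cramér–von Mises norm. This is so even when the sample size has exactly a Poisson law.

These lower bounds concern the law of the whole field, and a particular statistic may have a smaller error. In the supremum norm the bounds (15) differ by a factor $\sqrt{\log\log k}$, and we have not determined the exact order there.
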